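# A Short Proof of the Identification of the Optimal Partition in Second Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider second order cone optimization (SOCO) problems whose constraint matrix has full row rank and whose primal and dual are strictly feasible. Terlaky and Wang bounded the blocks of variables on and near the central path, and deduced that the optimal partition $\mathcal B,\mathcal N,\mathcal R,\mathcal T$ can be identified once the duality gap is small. We give a short proof of these bounds, with the same explicit constants. It uses no error bound theorem, no Łojasiewicz inequality, no facial reduction, and no convergence or analyticity of the central path. The difficult blocks, those in $\mathcal T$, are handled by one separation argument applied to the square roots of the variables.

**Key words:** Second Order Cone Optimization; Optimal Partition; Central Path; Sums of Squares

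**MSC:** 90C25, 90C51

## 1. Introduction

In linear optimization and linear complementarity problems, the optimal partition links the iterates of interior point methods to exact solutions [3, 13]. For SOCO it consists of four index sets $\mathcal B,\mathcal N,\mathcal R,\mathcal T$, introduced in [2]. Terlaky and Wang [15] proved that, under full row rank and strict feasibility, these sets can be recovered from a sufficiently central point with a small duality gap $k\mu$, where $k$ is the number of cones. Their main result is [15, Theorem 4.1]; its versions for exact centers are [15, Theorems 3.4 and 3.8]. Identification of the partition was later used in [10] to obtain quadratic convergence without strict complementarity.

The main difficulty is a bound of order $\mu^\gamma$ for the blocks in $\mathcal T$. In [15] it comes from an estimate of the distance to the optimal set. That estimate uses the convergence of the central path and an error bound for quadratic systems [7], which is a case of the Łojasiewicz inequality, see [6]. The semidefinite analogue [9] uses instead the error bound of Sturm [14], which was extended to second order and symmetric cones in [8, 5] and recently refined in [11]. Those error bounds are proved by facial reduction: one constructs a chain of faces, propagates an error estimate along it, and proves a further error bound on the last face.

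We avoid estimating the distance to the optimal set. We regard the variables as functions on the set of feasible points with bounded gap, and write each block as a square. Separation gives a linear functional that vanishes on functions of order $\mu^\gamma$ and is positive on all other relevant squares. Applied to the variables, this functional produces an optimal solution. Each quantity of interest that vanishes at this solution must then be of order $\mu^\gamma$. The whole argument is the proof of Theorem 3.2.

Several ingredients are borrowed. The use of orthogonality and condition numbers comes from [3, 13, 15]. Our treatment of $\mathcal B,\mathcal N,\mathcal R$ and of the lower bounds, including Lemma 4.1, condenses the computations of [15]. Functionals that are positive on squares, and the recovery of a point from such a functional, are standard in real algebra; see [12], and see [4, Lemma 3.1.3 and Proposition 3.2.1], where the lemma is attributed to Bohnenblust. Repeated halving of the exponent appears in [14]. What we add is the use of such a functional modulo the functions of order $\mu^\gamma$, in place of an error bound.

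Section 2 fixes the setting. Section 3 defines the partition and proves the bounds that need only feasibility. Section 4 proves the main theorem for exact and approximate centers together, and Section 5 contains closing remarks.

**Notation:** The norm $\|\cdot\|$ is Euclidean, and a semicolon stacks vectors in a column. For $u\in R^d$ we write
$$u=(u_1;\hat u),\qquad \hat u=u_{2:d},\qquad \lambda(u)=u_1-\|\hat u\|.$$
If $d=1$, then $\hat u$ is empty and has norm zero.

## 2. Preliminaries

The second order cone is $\mathcal L^d=\{u\in R^d\mid\lambda(u)\ge0\}$. Let $\mathcal K=\mathcal L^{n_1}\times\dots\times\mathcal L^{n_k}$, $n=n_1+\dots+n_k$ and $A\in R^{m\times n}$. We study the pair
$$(P)\quad\min\{c^Tx\mid Ax=b,\ x\in\mathcal K\},\qquad (D)\quad\max\{b^Ty\mid A^Ty+s=c,\ s\in\mathcal K\},$$
with blocks $x=(x^1;\dots;x^k)$ and $s=(s^1;\dots;s^k)$. Let $\mathcal F$ be the set of feasible triples $z=(x,y,s)$, let $\mathcal F^0$ consist of those with $x,s\in\operatorname{int}\mathcal K$, and let $\mathcal F^*$ consist of the optimal ones. The assumptions of [15] are in force throughout.

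**Assumption 1.** $\operatorname{rank}A=m$.

**Assumption 2.** $\mathcal F^0\ne\emptyset$.

For $z\in\mathcal F$ put
$$\mu=\mu(z)=\frac{x^Ts}{k}=\frac{c^Tx-b^Ty}{k}\ge0 .$$
The only result on conic optimization that we quote is strong duality, see, e.g., [1].

**Theorem 2.1.** *Under Assumption 2, the set $\mathcal F^*$ is nonempty and equals $\{z\in\mathcal F\mid\mu(z)=0\}$.*

Write $u\circ v=(u^Tv;\ u_1\hat v+v_1\hat u)$. The central path consists of the points of $\mathcal F^0$ with $x^i\circ s^i=(\mu;0)$ for all $i$.

For $u,v\in\mathcal L^d$, the Cauchy–Schwarz and triangle inequalities give
$$u^Tv\ge\lambda(u)v_1\ge0, \tag{2.1}$$
$$\lambda(u)+\lambda(v)\le\lambda(u+v)\le\lambda(u)+2v_1. \tag{2.2}$$

Every $u\in\mathcal L^d$ has a square root $w$, that is, $u=w\circ w=(\|w\|^2;2w_1\hat w)$. Take $w=0$ if $u=0$, and otherwise
$$2w_1=\sqrt{u_1+\|\hat u\|}+\sqrt{u_1-\|\hat u\|},\qquad \hat w=\frac{\hat u}{2w_1}.$$
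For $h\in R^{d-1}$ with $\|h\|\le1$, define the linear form $\ell_h(u)=u_1+h^T\hat u$. Then, for all $u,w\in R^d$,
$$\lambda(u)=\min_{\|h\|\le1}\ell_h(u),\qquad \ell_h(w\circ w)=\|\hat w+w_1h\|^2+(1-\|h\|^2)w_1^2. \tag{2.3}$$

Finally, let $z,\bar z\in\mathcal F$. Since $x-\bar x$ is in the kernel of $A$ and $s-\bar s$ is in the range of $A^T$, these two vectors are orthogonal. Thus
$$\sum_{i=1}^k\big[(\bar x^i)^Ts^i+(\bar s^i)^Tx^i\big]=k\mu(z)+k\mu(\bar z). \tag{2.4}$$
For $M>0$ let $\mathcal F_M=\{z\in\mathcal F\mid\mu(z)\le M\}$. Fixing $\bar z\in\mathcal F^0$ in (2.4) and using (2.1), we obtain a constant $\rho>0$ such that
$$x_1^i\le\rho,\quad s_1^i\le\rho\qquad\text{for all }z\in\mathcal F_M\text{ and all }i. \tag{2.5}$$
As $y=(AA^T)^{-1}A(c-s)$, the set $\mathcal F_M$ is bounded. In particular the convex set $\mathcal F^*$ is compact.

## 3. The optimal partition and bounds for feasible solutions

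Following [2, 15], define
$$\begin{aligned}
\mathcal B&=\{i\mid\lambda(x^i)>0\text{ for some }z\in\mathcal F^*\},\\
\mathcal N&=\{i\mid\lambda(s^i)>0\text{ for some }z\in\mathcal F^*\},\\
\mathcal R&=\{i\mid\lambda(x^i)=\lambda(s^i)=0,\ x_1^i>0,\ s_1^i>0\text{ for some }z\in\mathcal F^*\},\\
\mathcal T&=\{1,\dots,k\}\setminus(\mathcal B\cup\mathcal N\cup\mathcal R).
\end{aligned}$$
The condition numbers of [15] are
$$\sigma_1=\min\Big\{\min_{i\in\mathcal B}\max_{\mathcal F^*}\lambda(x^i),\ \min_{i\in\mathcal N}\max_{\mathcal F^*}\lambda(s^i)\Big\},\qquad \sigma_2=\min_{i\in\mathcal R}\max_{\mathcal F^*}\lambda(x^i+s^i).$$
A minimum over an empty index set is omitted. If nothing remains, the condition number is set to $1$. We also put $\tau_x^i=\max_{\mathcal F^*}x_1^i$ and $\tau_s^i=\max_{\mathcal F^*}s_1^i$.

For $z\in\mathcal F$, $\bar z\in\mathcal F^*$ and every $i$, relations (2.4) and (2.1) yield
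$$\lambda(\bar x^i)s_1^i+\lambda(\bar s^i)x_1^i\le k\mu(z), \tag{3.1}$$
$$\bar x_1^i\lambda(s^i)+\bar s_1^i\lambda(x^i)\le k\mu(z). \tag{3.2}$$

**Lemma 3.1.**

1. *The four sets are disjoint. For $i\in\mathcal R\cup\mathcal T$, both $\lambda(x^i)$ and $\lambda(s^i)$ vanish on $\mathcal F^*$.*
2. *For $i\in\mathcal T$, at least one of $\tau_x^i,\tau_s^i$ is zero.*
3. *Both $\sigma_1$ and $\sigma_2$ are positive.*

*Proof.*

1. Take $z$ optimal in (3.1). It follows that $s^i=0$ on $\mathcal F^*$ if $i\in\mathcal B$, and $x^i=0$ on $\mathcal F^*$ if $i\in\mathcal N$. So the sets are disjoint. The second claim says just that $i\notin\mathcal B\cup\mathcal N$.
2. Otherwise, the midpoint of two optimal solutions attaining $\tau_x^i$ and $\tau_s^i$ would place $i$ in $\mathcal R$.
3. For $\sigma_1$ this is immediate. At an optimal solution that places $i$ in $\mathcal R$, the equation $(x^i)^Ts^i=0$ gives $\|\hat x^i+\hat s^i\|=|x_1^i-s_1^i|$. Hence $\lambda(x^i+s^i)>0$ there. $\square$

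The next theorem takes the place of the error bound.

**Theorem 3.2.** *Let $M>0$. There are constants $\tau_1>0$ and $\gamma\in[2^{-2n-1},\frac12]$ such that each of the functions $x_1^i,\ s_1^i,\ \lambda(x^i),\ \lambda(s^i)$ that vanishes on $\mathcal F^*$ is at most $\tau_1\mu^\gamma$ on $\mathcal F_M$.*

*Proof.* We regard all quantities as functions on $\mathcal F_M$, and write $f=O(\mu^a)$ if $|f|\le C\mu^a$ on all of $\mathcal F_M$ for some constant $C$. Write each of the $2k$ blocks $x^i,s^i$ as a square $w\circ w$. Let $U$ be the linear span of the constant $1$ and the $2n$ coordinates of these square roots. Let $W$ be the span of all products of two elements of $U$. Both spaces are finite dimensional, and their elements are bounded by (2.5).

*Step 1: the exponent.* The subspaces $U_j=\{g\in U\mid g=O(\mu^{2^{-j}})\}$, $j\ge1$, form an increasing sequence. None contains $1$, because $\mu$ vanishes on $\mathcal F^*\neq\emptyset$. So their dimensions are at most $2n$, and $U_j=U_{j+1}$ for some $j\le2n+1$. Put $\gamma=2^{-j}$, and call a function *negligible* if it is $O(\mu^\gamma)$. In particular $\mu$ is negligible. For $g_1,\dots,g_r\in U$,
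$$g_1^2+\dots+g_r^2\ \text{ is negligible}\quad\Longrightarrow\quad\text{every }g_l\text{ is negligible}, \tag{3.3}$$
because each $g_l$ then lies in $U_{j+1}=U_j$.

*Step 2: the functional.* Let $[f]$ be the class of $f$ modulo negligible functions. Since the functions are bounded, $[g]\mapsto[g^2]$ is a well-defined quadratic map from $[U]$ to $[W]$. Fix a norm on $[U]$. The convex hull of the image of the unit sphere is compact, and by (3.3) it does not contain zero. Hence some linear functional on $[W]$ is strictly positive on this hull.

View it as a functional $E$ on $W$. It vanishes on negligible functions, and $E(g^2)>0$ for every $g\in U$ that is not negligible. We may therefore scale it so that $E(1)=1$. Moreover, for every sum $f$ of squares of elements of $U$,
$$E(f)\ge0,\qquad\text{and}\qquad E(f)=0\ \text{ only if $f$ is negligible.} \tag{3.4}$$

*Step 3: an optimal solution.* The coordinates of $x$ and $s$ lie in $W$, and so do those of $y=(AA^T)^{-1}A(c-s)$. Define $z^*=E(z)$ coordinatewise. Applying $E$ to the identities $Ax=b$, $A^Ty+s=c$ and $c^Tx-b^Ty=k\mu$ gives
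$$Ax^*=b,\qquad A^Ty^*+s^*=c,\qquad c^Tx^*-b^Ty^*=0.$$
Let $u$ be any of the blocks $x^i,s^i$, and let $u^*=E(u)$. For each fixed $h$ with $\|h\|\le1$, formula (2.3) writes $\ell_h(u)$ as a sum of squares of elements of $U$. Thus $\ell_h(u^*)=E(\ell_h(u))\ge0$. It follows that $\lambda(u^*)\ge0$ for every block, and so $z^*\in\mathcal F^*$.

If $u_1$ vanishes on $\mathcal F^*$, then $E(\ell_0(u))=u_1^*=0$, so $u_1=\ell_0(u)$ is negligible by (3.4). If $\lambda(u)$ vanishes on $\mathcal F^*$, choose $h$ with $\ell_h(u^*)=\lambda(u^*)=0$. Then $\ell_h(u)$ is negligible by (3.4), and so is $\lambda(u)$, since $0\le\lambda(u)\le\ell_h(u)$. Finitely many functions are involved, so one constant $\tau_1$ serves for all. $\square$

## 4. The identification for exact and approximate centers

As in [15], the centrality of $z\in\mathcal F^0$ is measured by
$$\delta_c(z)=\frac{\max_i(x^i)^Ts^i}{\min_i(x^i)^Ts^i},\qquad \eta_c(z)=\max_i\frac{\|x_1^i\hat s^i+s_1^i\hat x^i\|}{(x^i)^Ts^i}.$$
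For $\tau\ge1$ and $0\le\theta<1$ put
$$\mathcal V(\tau,\theta)=\{z\in\mathcal F^0\mid\delta_c(z)\le\tau,\ \eta_c(z)\le\theta\},\qquad\omega=\frac{1-\theta}{\tau}.$$
The central path is $\mathcal V(1,0)$. Centrality is used only through the following lemma.

**Lemma 4.1.** *For $z\in\mathcal V(\tau,\theta)$ and every $i$,*
$$2s_1^i\lambda(x^i)>\omega\mu,\qquad 2x_1^i\lambda(s^i)>\omega\mu, \tag{4.1}$$
$$\lambda(x^i+s^i)\ge2(1-\theta)\min\{x_1^i,s_1^i\}. \tag{4.2}$$

*Proof.* Write $x^i=x_1^i(1;p)$ and $s^i=s_1^i(1;q)$, where $\|p\|,\|q\|<1$. Put $t=1+p^Tq\in(0,2)$, so that $(x^i)^Ts^i=x_1^is_1^it$. The bound on $\eta_c$ gives $\|p+q\|\le\theta t$. Hence
$$t=1-\|p\|^2+p^T(p+q)<2(1-\|p\|)+\theta t.$$
Multiplying by $x_1^is_1^i$, we get $2s_1^i\lambda(x^i)>(1-\theta)(x^i)^Ts^i$. The bound on $\delta_c$ gives $(x^i)^Ts^i\ge\mu/\tau$. This proves the first inequality of (4.1), and the second is symmetric.

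With $r=\min\{x_1^i,s_1^i\}$, the vector $x^i+s^i-r(2;p+q)$ lies in the cone. So (2.2) gives $\lambda(x^i+s^i)\ge r(2-\|p+q\|)\ge2r(1-\theta)$. $\square$

We can now prove the theorem of Terlaky and Wang.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $M>0$. There are constants $\tau_1,\tau_2,\tau_3>0$ and $\gamma\in[2^{-2n-1},\frac12]$, depending only on the problem and on $M$, such that the following holds for all $\tau\ge1$, $0\le\theta<1$ and $z\in\mathcal V(\tau,\theta)$.*

1. *For $i\in\mathcal B$,*
$$x_1^i\ge\lambda(x^i)>\frac{\omega\sigma_1}{2k},\qquad s_1^i\le\frac{k\mu}{\sigma_1}.$$

2. *For $i\in\mathcal N$,*
$$s_1^i\ge\lambda(s^i)>\frac{\omega\sigma_1}{2k},\qquad x_1^i\le\frac{k\mu}{\sigma_1}.$$

3. *For $i\in\mathcal R$,*
$$\min\{x_1^i,s_1^i\}>\frac{\omega\sigma_2}{4k},\qquad \max\{\lambda(x^i),\lambda(s^i)\}<\lambda(x^i)+\lambda(s^i)\le\frac{2k\mu}{\sigma_2}.$$

4. *For $i\in\mathcal T$ and $\mu\le M$, exactly one of three cases occurs.*

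   (a) *$\tau_x^i=\tau_s^i=0$. Then*
   $$\omega\tau_2\mu^{1-\gamma}\le\lambda(x^i)\le x_1^i\le\tau_1\mu^\gamma,\qquad \omega\tau_2\mu^{1-\gamma}\le\lambda(s^i)\le s_1^i\le\tau_1\mu^\gamma.$$

   (b) *$\tau_x^i>0=\tau_s^i$. Then*
   $$\omega\tau_2\mu^{1-\gamma}\le\lambda(x^i)\le\tau_1\mu^\gamma,\qquad \omega\tau_2\mu^{1-\gamma}\le s_1^i\le\tau_1\mu^\gamma,\qquad \omega\tau_2\mu\le\lambda(s^i)\le\tau_1\mu^\gamma.$$

   (c) *$\tau_s^i>0=\tau_x^i$. Then the bounds of (b) hold with $x$ and $s$ exchanged.*

5. *For the sums of the blocks,*
$$\begin{aligned}
&\lambda(x^i+s^i)>\frac{\omega\sigma_1}{2k}&&\text{if }i\in\mathcal B\cup\mathcal N,\\
&\lambda(x^i+s^i)>\frac{(1-\theta)\omega\sigma_2}{2k}&&\text{if }i\in\mathcal R,\\
&\omega\tau_2\mu^{1-\gamma}\le\lambda(x^i+s^i)\le\tau_3\mu^\gamma&&\text{if }i\in\mathcal T\text{ and }\mu\le M.
\end{aligned}$$

*Proof.* Take $\tau_1,\gamma$ from Theorem 3.2 and $\rho$ from (2.5). Put $\tau_2=1/(2\max\{\tau_1,\rho\})$ and $\tau_3=3\tau_1$. In items 1–4 we first find upper bounds, and then (4.1) turns them into lower bounds.

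1. Choose $\bar z\in\mathcal F^*$ with $\lambda(\bar x^i)\ge\sigma_1$. By (3.1), $s_1^i\le k\mu/\sigma_1$. By (4.1), $\lambda(x^i)>\omega\sigma_1/(2k)$.

2. Exchange $x$ and $s$ in item 1.

3. Choose $\bar z\in\mathcal F^*$ with $\lambda(\bar x^i+\bar s^i)\ge\sigma_2$. Since $\lambda(\bar x^i)=\lambda(\bar s^i)=0$, inequality (2.2) gives $\bar x_1^i,\bar s_1^i\ge\sigma_2/2$. By (3.2), the positive numbers $\lambda(x^i)$ and $\lambda(s^i)$ have sum at most $2k\mu/\sigma_2$. By (4.1), both $s_1^i$ and $x_1^i$ exceed $\omega\sigma_2/(4k)$.

4. The cases are exhaustive by Lemma 3.1. Suppose $\tau_s^i=0$. Then $\lambda(x^i)$, $s_1^i$ and $\lambda(s^i)$ vanish on $\mathcal F^*$, so they are at most $\tau_1\mu^\gamma$ by Theorem 3.2. Also $x_1^i\le\rho$. Substituting these bounds in (4.1) gives the three lower bounds of (b). Thus the bounds of (b) hold whenever $\tau_s^i=0$. By symmetry, those of (c) hold whenever $\tau_x^i=0$. Together they give (a).

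5. For $\mathcal B\cup\mathcal N$, combine (2.2) with items 1 and 2. For $\mathcal R$, combine (4.2) with item 3. For $i\in\mathcal T$ we may assume by symmetry that $\tau_s^i=0$. Then (2.2) and the bounds of (b) give
$$\omega\tau_2\mu^{1-\gamma}\le\lambda(x^i)\le\lambda(x^i+s^i)\le\lambda(x^i)+2s_1^i\le3\tau_1\mu^\gamma.\qquad\square$$

The choice $\tau=1$, $\theta=0$ gives Theorems 3.4 and 3.8 of [15]. The choice $\tau>1$, $0<\theta<1$ gives Theorem 4.1 of [15], whose wording differs in two respects.

- There, the bounds for $\mathcal T$ concern points within a fixed distance of a center with parameter at most $M$. Such centers lie in the bounded set $\mathcal F_M$, so these points all lie in some $\mathcal F_{M'}$. Theorem 4.2 applies with $M'$ in place of $M$.
- There, the last lower bound of item 5 is stated without the factor $\omega$, for fixed $\tau$ and $\theta$. This form follows on replacing $\tau_2$ by the smaller constant $\omega\tau_2$.

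Table 4.1 collects the bounds needed for identification, where
$$\alpha=\frac{\omega\sigma_1}{2k},\qquad\beta=\min\Big\{\alpha,\ \frac{(1-\theta)\omega\sigma_2}{2k}\Big\}.$$

**Table 4.1.** *Bounds for $z\in\mathcal V(\tau,\theta)$ with $\mu\le M$.*

| | $\mathcal B$ | $\mathcal N$ | $\mathcal R$ | $\mathcal T$ |
|---|---|---|---|---|
| $\lambda(x^i)$ | $>\alpha$ | $\le k\mu/\sigma_1$ | $<2k\mu/\sigma_2$ | $\le\tau_1\mu^\gamma$ |
| $\lambda(s^i)$ | $\le k\mu/\sigma_1$ | $>\alpha$ | $<2k\mu/\sigma_2$ | $\le\tau_1\mu^\gamma$ |
| $\lambda(x^i+s^i)$ | $>\beta$ | $>\beta$ | $>\beta$ | $\le\tau_3\mu^\gamma$ |

We recover the threshold (4.27) of [15].

**Corollary 4.3.** *Suppose that $z\in\mathcal V(\tau,\theta)$, $\mu\le M$, and*
$$\mu<\min\Big\{\frac{\omega\sigma_1^2}{2k^2},\ \frac{\omega\sigma_1\sigma_2}{4k^2},\ \Big(\frac{\beta}{\tau_3}\Big)^{1/\gamma}\Big\}.$$
*Then*
$$\mathcal B=\{i\mid\lambda(x^i)>\alpha\},\qquad\mathcal N=\{i\mid\lambda(s^i)>\alpha\},\qquad\mathcal T=\{i\mid\lambda(x^i+s^i)<\beta\},$$
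*and $\mathcal R$ consists of the remaining indices.*

*Proof.* The hypothesis gives $k\mu/\sigma_1<\alpha$, $2k\mu/\sigma_2<\alpha$ and $\tau_1\mu^\gamma\le\tau_3\mu^\gamma<\beta\le\alpha$. The three rows of Table 4.1 now give the three formulas. $\square$

## 5. Conclusions

Under Assumptions 1 and 2, the bounds of [15] on the blocks of variables follow from the orthogonality relation (2.4), Theorem 3.2 and Lemma 4.1. Beyond strong duality, the proof uses only linear algebra and the separation of a point from a compact convex set.

The argument also gives the explicit estimate $\gamma\ge2^{-2n-1}$, which we have not tried to optimize. Facial reduction [5, 8, 14] gives sharper exponents, and it bounds the distance to $\mathcal F^*$. Neither is needed for the identification theorem, and neither is proved here.
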